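# A Short Proof of the Budget Allocation Theorems for Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royset and Szechtman obtained convergence rates, in terms of the computing budget, for the estimate of an optimal value produced by running a sublinearly, linearly, or superlinearly convergent algorithm on a sample average problem. We give a short proof of their three theorems. The setting is theirs: a square-integrable Lipschitz random function on a compact set, a cost equal to sample size times number of iterations, and, in the superlinear case, a starting point with a sufficiently small optimality gap. One convexity inequality replaces the random initial gap by a deterministic one and reduces the linear and superlinear theorems, including their boundary cases, to a few lines each. We also prove the underlying limit law for the sampling error, using no limit theorem beyond the finite-dimensional central limit theorem.

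## 1 Introduction

Sample average approximation (SAA) estimates the minimum of an expected cost by drawing $m$ observations and applying $n$ iterations of an optimization algorithm to the average cost. The estimate carries a sampling error, which decreases with $m$, and an optimization error, which decreases with $n$. When the product $mn$ is limited by a computing budget $c$, one must decide how to divide the effort. General accounts of the method are given in [5] and Chapter 5 of [13].

Several studies address this trade-off. The paper [1] considers it for statistical learning, [8] for a sequence of sample average problems of growing size, and [9] for discretized minimax problems. More recently, [4] bounds the error of gradient descent on a sample average problem by the larger of a statistical and a numerical error, and [14] allocates a budget in an infinite-dimensional problem. Our splitting of the total error into two parts is the usual one in this literature.

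The closest work is the report [10] by Royset and Szechtman, whose Theorems 1–3 and Proposition 2 we reprove under the same numbers. For suitable policies, the theorems give the rate $c^{-p/(2p+1)}$ for an algorithm with error of order $n^{-p}$, the rate $(c/\log c)^{-1/2}$ for a linearly convergent algorithm, and the rate $(c/\log\log c)^{-1/2}$ for a superlinearly convergent algorithm started near the optimum. They also bound the error when too few iterations are used. All our comparisons are with the report. The journal version [11], whose proofs we have not compared, also treats estimators of optimal solutions, which we do not consider.

The difficulty in [10] lies in the superlinear case, where the optimization error is bounded by a random quantity raised to the power $\psi^n$. The proof there moves the normalizing factor inside this power and splits the base into three sequences. It then compares the base with one in four separate cases, one of which is decided by a term of order $\log\log\log c/\log c$. The linear case has its own decomposition.

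We instead remove the randomness before choosing a policy or a normalizing factor. In both cases the error bound is a convex function of the initial optimality gap, so it lies below a chord, and the slope of that chord tends to zero. Fluctuations of the initial gap are therefore negligible on the scale of the sampling error (Lemma 2). What remains is deterministic, and in the superlinear case it amounts to $e^{-u}\ge 1-u$. The argument also covers policies obtained by rounding the prescribed number of iterations up to an integer.

The proofs in [10] take the limit law of the sampling error, due to Shapiro [12], from Theorem 5.7 of [13]. That law is usually derived from a central limit theorem in a function space, directional differentiability of the minimum, and a functional delta method; see [13] and the recent paper [7]. We prove it without these tools by applying classical chaining [2] directly to optimal values on finite grids. A reader who accepts the law as known, as [10] does, can skip the two proofs in Subsection 2.1.

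Section 2 describes the problem and analyzes the two errors. Sections 3, 4, and 5 prove the sublinear, linear, and superlinear theorems. Section 6 gives an example in which the error can be computed exactly.

## 2 Problem Statement and Assumptions

Let $X\subset\mathbb R^d$ be nonempty and compact, and let $F(y,\omega)$, $y\in X$, be random variables on a probability space $(\Omega,\mathcal F,\mathbb P)$.

**Assumption 1** *Each $F(y,\cdot)$ is square integrable. There is a square-integrable $C\ge0$ such that, for almost every $\omega$,*
$$|F(y,\omega)-F(y',\omega)|\le C(\omega)\|y-y'\|\qquad\text{for all } y,y'\in X.$$

With $\omega^1,\omega^2,\dots$ drawn independently from $\mathbb P$, put
$$f(y)=\mathbb E[F(y,\omega)],\qquad f_m(y)=\frac1m\sum_{j=1}^mF(y,\omega^j).$$
Both functions are Lipschitz continuous on $X$, the second almost surely. Their minimum values over $X$ are $f^*$ and $f_m^*$, and $X^*$ is the set of minimizers of $f$.

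We write $\Rightarrow$ for weak convergence. The notation $\xi=O_p(\alpha)$ means that $\xi/\alpha$ is bounded in probability, and $\xi=o_p(\alpha)$ that it tends to zero in probability.

### 2.1 Sampling Error

Let $G(y)$, $y\in X^*$, be a centered Gaussian process with the same covariances as $F(y,\omega)$, and let
$$Z=\inf_{y\in X^*}G(y).$$
As usual, the infimum is computed over a countable dense subset of $X^*$. The choice of subset affects $Z$ only on a null set, because $\mathbb E[(G(y)-G(y'))^2]\le\mathbb E[C^2]\|y-y'\|^2$. In [10] this variable is written $\inf_{y\in X^*}N(0,\sigma^2(y))$.

We need a standard bound for the maximum of finitely many sums, and include its usual proof; see [3, 6].

**Lemma 1** *If $H_1,\dots,H_N$ are random variables on $\Omega$ with $\mathbb E[H_i]\le0$ and $|H_i|\le B$ almost surely, where $\mathbb E[B^2]<\infty$, then*
$$\mathbb E\Big[\max_i\ m^{-1/2}\sum_{j=1}^mH_i(\omega^j)\Big]\le\big(8\,\mathbb E[B^2]\log N\big)^{1/2}.$$

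**Proof.** Take an independent second sample $\tilde\omega^j$ and independent uniform signs $\epsilon_j$. Put $u_{ij}=H_i(\omega^j)-H_i(\tilde\omega^j)$ and $S^2=\sum_j(B(\omega^j)+B(\tilde\omega^j))^2$. By $\mathbb E[H_i]\le0$, Jensen's inequality, and symmetry,
$$\mathbb E\max_i\sum_jH_i(\omega^j)\le\mathbb E\max_i\sum_ju_{ij}=\mathbb E\max_i\sum_j\epsilon_ju_{ij}.$$
Given both samples and any $\lambda>0$, Jensen's inequality bounds the expectation over the signs by
$$\frac1\lambda\log\sum_i\prod_j\cosh(\lambda u_{ij})\le\frac{\log N}{\lambda}+\frac{\lambda S^2}{2}.$$
The infimum over $\lambda$ is $S(2\log N)^{1/2}$, and $\mathbb E[S]\le2(m\,\mathbb E[B^2])^{1/2}$. □

**Proposition 1** (Shapiro [12]) *Under Assumption 1, $Z$ is finite almost surely and $m^{1/2}(f_m^*-f^*)\Rightarrow Z$ as $m\to\infty$.*

**Proof.** For each $k\ge0$ and each closed cube $Q$ of the grid $2^{-k}\mathbb Z^d$ that meets $X$, select a minimizer of $f$ over $Q\cap X$. Let $D_k$ consist of the points selected at levels $0,\dots,k$. Then $\log|D_k|=O(k)$, and every $y\in X$ has a point $\pi_ky\in D_k$ with
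$$\|\pi_ky-y\|\le\sqrt d\,2^{-k},\qquad f(\pi_ky)\le f(y).\tag{1}$$
In particular, $\pi_k$ maps $X^*$ into $X^*$. Hence, almost surely as $k\to\infty$,
$$V_{m,k}:=m^{1/2}\big(\min_{D_k}f_m-f^*\big)\ \downarrow\ V_m:=m^{1/2}(f_m^*-f^*),\qquad Z_k:=\min_{D_k\cap X^*}G\ \downarrow\ Z.$$

Comparing a minimizer $y$ of $f_m$ over $D_{k+1}$ with $\pi_ky$ gives
$$V_{m,k}-V_{m,k+1}\le m^{1/2}\max_{y\in D_{k+1}}\big(f_m(\pi_ky)-f_m(y)\big).$$
By (1), Lemma 1 applies to the variables $F(\pi_ky,\cdot)-F(y,\cdot)$ with $B=\sqrt d\,2^{-k}C$. Summing over the levels, we obtain for every $m$
$$\mathbb E[V_{m,k}-V_m]\le\delta_k:=\sum_{l\ge k}2^{-l}\big(8d\,\mathbb E[C^2]\log|D_{l+1}|\big)^{1/2},\tag{2}$$
and $\delta_k\to0$ as the tail of a convergent series.

Now fix $k$ and write
$$V_{m,k}=\min_{y\in D_k}\big\{m^{1/2}(f_m(y)-f(y))+m^{1/2}(f(y)-f^*)\big\}.$$
The first summands converge jointly to a Gaussian vector by the central limit theorem. The second summand is zero on $X^*$ and tends to infinity elsewhere. The same applies to $D_0\subset D_k$, so $(V_{m,0},V_{m,k})\Rightarrow(Z_0,Z_k)$.

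Fatou's lemma and (2) give $\mathbb E[Z_0-Z_k]\le\delta_0$ for all $k$, so $Z$ is finite almost surely. Finally, for any bounded function $\varphi$ with Lipschitz constant at most one,
$$\limsup_{m\to\infty}\big|\mathbb E\varphi(V_m)-\mathbb E\varphi(Z)\big|\le\delta_k+\big|\mathbb E\varphi(Z_k)-\mathbb E\varphi(Z)\big|,$$
and the right side tends to zero as $k\to\infty$. □

### 2.2 Optimization Error and Computing Budget

Fix a starting point $x\in X$. Let the random vector $A_m^k(x)\in X$ be the $k$th iterate of a deterministic algorithm applied to $f_m$, with $A_m^0(x)=x$. The *optimization error* and the *true initial gap* are
$$e_{m,k}=f_m(A_m^k(x))-f_m^*\ge0,\qquad g=f(x)-f^*\ge0.$$

**Assumption 2** *Performing $n$ iterations with sample size $m$ costs $nm$.*

An *allocation policy* assigns to a budget $c$ positive integers $n=n(c)$ and $m=m(c)$, both tending to infinity with $c$. It is *asymptotically admissible* if $nm/c\to1$. From now on, limits are taken as $c\to\infty$ through $\mathbb N$ or through any fixed unbounded subset of $\mathbb N$. The object of study is the total error
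$$\Delta(c)=f_m(A_m^n(x))-f^*=(f_m^*-f^*)+e_{m,n}.\tag{3}$$

The next lemma contains all the probabilistic reasoning needed for the linear and superlinear cases.

**Lemma 2** *Let Assumption 1 hold and let the policy be asymptotically admissible. Let $h_k:[0,\infty)\to[0,\infty)$ be deterministic, convex, nondecreasing functions such that $e_{m,k}\le h_k(e_{m,0})$ almost surely for all $m$ and $k$. Suppose that $h_k(t)\to0$ as $k\to\infty$ for some $t>g$. Then:*

*(i) If $h_n(g)=o((n/c)^{1/2})$, and in particular if $h_n(g)=O(c^{-1/2})$, then $(c/n)^{1/2}\Delta(c)\Rightarrow Z$.*

*(ii) In all cases, $\Delta(c)=O_p\big((n/c)^{1/2}+h_n(g)\big)$.*

**Proof.** The function $h_n$ is at most $h_n(g)$ on $[0,g]$ and lies below its chord on $[g,t]$. Thus
$$h_n(s)\le h_n(g)+\frac{h_n(t)}{t-g}\,|s-g|,\qquad 0\le s\le t.\tag{4}$$
By the central limit theorem and Proposition 1,
$$e_{m,0}-g=(f_m(x)-f(x))-(f_m^*-f^*)=O_p(m^{-1/2}).$$
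So (4) applies to $s=e_{m,0}$ with probability tending to one. Since $h_n(t)\to0$, it yields
$$0\le e_{m,n}\le h_n(g)+o_p(m^{-1/2}).\tag{5}$$
Both claims follow by inserting (5) in (3) and using Proposition 1 and $m/(c/n)\to1$. The special case in (i) holds because $n\to\infty$. □

## 3 Sublinearly Convergent Algorithms

We begin with algorithms whose error is bounded by a negative power of the number of iterations.

**Assumption 3** *For some $p>0$, we have $e_{m,k}\le K_mk^{-p}$ almost surely for all $m,k\in\mathbb N$, where the $K_m$ are nonnegative random variables with $K_m\Rightarrow K\in[0,\infty)$.*

The orders $(n/c)^{1/2}$ and $n^{-p}$ of the two errors agree when $n$ is of order $c^{1/(2p+1)}$.

**Theorem 1** *Let Assumptions 1, 2, and 3 hold. For an asymptotically admissible policy with $n/c^{1/(2p+1)}\to a\in(0,\infty)$,*
$$c^{p/(2p+1)}\Delta(c)=O_p(1).$$

**Proof.** Since $K_m=O_p(1)$, Proposition 1 and (3) give $\Delta(c)=O_p((n/c)^{1/2}+n^{-p})$. Both terms are $O(c^{-p/(2p+1)})$. □

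Only boundedness in probability of $K_m$ was used.

## 4 Linearly Convergent Algorithms

Next, suppose that each iteration reduces the error by a fixed factor.

**Assumption 4** *For some $\theta\in(0,1)$, we have $e_{m,k}\le\theta e_{m,k-1}$ almost surely for all $m,k\in\mathbb N$.*

Lemma 2 then applies with $h_k(s)=\theta^ks$ and $t=g+1$. It remains to compare $g\theta^n$ with $c^{-1/2}$.

**Theorem 2** *Let Assumptions 1, 2, and 4 hold, and consider an asymptotically admissible policy with $n=a\log c+O(1)$, where $a>0$.*

*(i) If $a\ge(2\log(1/\theta))^{-1}$, then*
$$\Big(\frac{c}{a\log c}\Big)^{1/2}\Delta(c)\Rightarrow Z.$$

*(ii) If $a<(2\log(1/\theta))^{-1}$, then*
$$c^{a\log(1/\theta)}\Delta(c)=O_p(1).$$

**Proof.** With $\gamma=a\log(1/\theta)$, we have $h_n(g)=g\theta^n=O(c^{-\gamma})$. If $\gamma\ge1/2$, use Lemma 2(i) and $n/(a\log c)\to1$. If $\gamma<1/2$, then $(n/c)^{1/2}=o(c^{-\gamma})$, and Lemma 2(ii) gives the claim. □

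Theorem 2 of [10] has the stronger hypothesis $n-a\log c\to0$. For integer $n$, this can hold only along a subset of the budgets. Along all of $\mathbb N$ it would force $n(c+1)-n(c)\to0$, making $n$ eventually constant. The statement above covers every such subset, and also the policies that round $a\log c$ up or down at every budget.

The same lemma handles the policy of [10] that requires no knowledge of $\theta$.

**Proposition 2** *Let Assumptions 1, 2, and 4 hold. For an asymptotically admissible policy with $n/c^\nu\to a\in(0,\infty)$, where $0<\nu<1$,*
$$a^{-1/2}c^{(1-\nu)/2}\Delta(c)\Rightarrow Z.$$

**Proof.** Since $n/\log c\to\infty$, we have $g\theta^n=O(c^{-1/2})$, and Lemma 2(i) applies. □

## 5 Superlinearly Convergent Algorithms

Finally, we consider convergence of order greater than one.

**Assumption 5** *For some $\theta>0$ and $\psi>1$, we have $e_{m,k}\le\theta\,(e_{m,k-1})^\psi$ almost surely for all $m,k\in\mathbb N$.*

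With $\tau=\theta^{-1/(\psi-1)}$, the assumption reads $e_{m,k}/\tau\le(e_{m,k-1}/\tau)^\psi$. Therefore
$$e_{m,k}\le h_k(e_{m,0}),\qquad h_k(s)=\tau(s/\tau)^{\psi^k}.$$
These functions are convex and nondecreasing. If $g<\tau$, Lemma 2 applies with any $t\in(g,\tau)$.

For $0<g<\tau$, put $\kappa=\log(\tau/g)>0$, which is the quantity $\kappa(x)$ of [10]. Then $h_n(g)=\tau\exp(-\kappa\psi^n)$, so the bound reaches $c^{-1/2}$ when $\psi^n$ is of order $\log c$.

**Theorem 3** *Let Assumptions 1, 2, and 5 hold, and let $\theta^{1/(\psi-1)}(f(x)-f^*)<1$. Consider an asymptotically admissible policy such that, for some $a>0$ and $M\ge0$,*
$$\frac{n}{a\log\log c}\to1\qquad\text{and}\qquad n\ge a\log\log c-M(\log c)^{-a\log\psi}\ \text{ for all large } c.\tag{6}$$
*When $f(x)>f^*$, the following hold.*

*(i) If $a>1/\log\psi$, or if $a=1/\log\psi$ and $\kappa\ge1/2$, then*
$$\Big(\frac{c}{a\log\log c}\Big)^{1/2}\Delta(c)\Rightarrow Z.$$

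*(ii) If $a<1/\log\psi$, or if $a=1/\log\psi$ and $\kappa<1/2$, then*
$$\exp\big(\kappa(\log c)^{a\log\psi}\big)\,\Delta(c)=O_p(1).$$

*When $f(x)=f^*$, so that $\kappa$ is not finite, the conclusion of (i) holds for every $a>0$.*

**Proof.** If $g=0$, then $h_n(g)=0$ and Lemma 2(i) applies. Otherwise, put $\beta=a\log\psi$ and $r(c)=\exp(\kappa(\log c)^\beta)$. By (6) and $e^{-u}\ge1-u$, for large $c$,
$$\psi^n\ge(\log c)^\beta\exp\big(-M(\log\psi)(\log c)^{-\beta}\big)\ge(\log c)^\beta-M\log\psi.$$
Hence $h_n(g)=O(1/r(c))$.

In case (i), $r(c)\ge c^{1/2}$ for large $c$, and the claim follows from Lemma 2(i) and $n/(a\log\log c)\to1$.

In case (ii), $r(c)\le c^\gamma$ for some $\gamma<1/2$ and all large $c$. Thus $(n/c)^{1/2}=o(1/r(c))$, and the claim follows from Lemma 2(ii). □

The hypothesis $n-a\log\log c=O((\log c)^{-a\log\psi})$ of [10] implies (6). As in the linear case, that hypothesis can hold only along a subset of the budgets, whereas $n=\lceil a\log\log c\rceil$ satisfies (6) along all large budgets.

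The boundary case $a=1/\log\psi$, $\kappa=1/2$ requires no separate argument. There the deterministic bound is $O(c^{-1/2})$, while the sampling scale $(n/c)^{1/2}$ exceeds $c^{-1/2}$ by the unbounded factor $n^{1/2}$.

## 6 An Example

The following instance shows that the condition in Lemma 2(i) cannot be weakened and that the direction of rounding matters in Theorem 3.

Let $X=[0,x]$ with $x>0$, and let $F(y,\omega)=y+\omega$ with $\omega$ standard normal. Then $f^*=0$, $g=x$, and $Z$ is standard normal. The iteration $y\mapsto\theta y$, with $\theta\in(0,1)$, satisfies Assumption 4 with equality. If $x<\tau$, the iteration $y\mapsto\theta y^\psi$ maps $X$ into itself and satisfies Assumption 5 with equality. In either case,
$$\Delta(c)=\frac1m\sum_{j=1}^m\omega^j+h_n(g),$$
so $m^{1/2}\Delta(c)$ is normal with mean $m^{1/2}h_n(g)$ and variance one. For an asymptotically admissible policy, the limit in Lemma 2(i) therefore holds if and only if $h_n(g)=o((n/c)^{1/2})$.

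Now take the superlinear iteration with $\theta=1$, $\psi=2$, and $x=e^{-1/2}$, so that $\kappa=1/2$, and let $m=\lfloor c/n\rfloor$. With $n=\lceil\log_2\log c\rceil$, Theorem 3(i) gives the rate $(c/\log\log c)^{-1/2}$. With $n=\lfloor\log_2\log c\rfloor$, the budgets $c_k=\lceil\exp(2^{k+1})\rceil-1$ have $n=k$ and $h_n(g)=\exp(-2^{k-1})$. Consequently, $c_k^{1/4}\Delta(c_k)\to1$ in probability. At these budgets, omitting one iteration lowers the rate to $c^{-1/4}$.

## 7 Conclusions

Under the assumptions of [10], the three budget allocation theorems follow from the limit law of the sampling error and the chord inequality (4). The limit law needs only finite grids and the ordinary central limit theorem. The chord inequality lets us evaluate the linear and superlinear error bounds at the true initial gap, after which each rate is found by comparing two deterministic sequences. The same reduction applies to any algorithm whose error bounds satisfy the hypotheses of Lemma 2.
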